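\documentclass[10pt, twocolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\def\bs{\boldsymbol}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Stability Region vs. Capacity Region of the Gaussian Multiple Access Channel: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Gaussian multiple access channel whose users hold randomly arriving data in queues until
it is acknowledged. ParandehGheibi, M\'edard, Ozdaglar and Eryilmaz showed that the stability
region of this system equals its capacity region. We give a short proof of their theorem. Arrivals
are i.i.d.\ over time with finite second moments, messages are scrambled, and the stability region
is taken in the limit of long codewords. These conventions spell out what the original argument
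uses tacitly, and the limit cannot be omitted. Dummy messages separate the queues, after which one
line of algebra bounds each mean queue length at all times. No drift theorem, Markov chain theory or
asynchronous coding theorem is needed. We also treat unaligned codewords, and i.i.d.\ or
irreducible finite-state Markov fading without power control.
\end{abstract}

\section{Introduction}
The traffic that a multiple access channel (MAC) can carry is measured in two ways. The capacity
region consists of the rates at which users who always have data can communicate reliably
\cite{cover,EGK}. The stability region consists of the rates of random arrivals for which the
queues can be kept bounded in the mean. Models with both coding and queueing were studied by
Telatar and Gallager \cite{TG} and, for slotted ALOHA, by M\'edard \emph{et al.} \cite{aloha}.

ParandehGheibi \emph{et al.} \cite[Theorem 1]{PMOE} showed that the two regions agree for the
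Gaussian MAC when the arrivals have finite second moments. Their users stay silent until a full
packet is available, which leads them to the asynchronous coding theorem \cite{async}. They compute
a multi-slot quadratic drift separately for long and short queues, and then invoke the $T$-slot
Lyapunov lemma of \cite{GNT}. Earlier, Sayee and Mukherji \cite{SM} obtained a closely related
equivalence in the limit of long messages. Their proof uses random coding exponents and a drift
criterion for the regularity of a multiclass Markov chain. These are the closest proofs known to us.

In this paper, we prove the theorem of \cite{PMOE} without any general stability criterion. All
users transmit in every frame, and a user who is short of data sends a dummy message. The service
offered to a queue is then i.i.d., whatever the other queues do, and the queue is dominated by a
reflected random walk started at zero. The second moment of such a walk cannot decrease, and this
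fact bounds its mean at every time. The converse is Fano's inequality, summed over frames.

We work with i.i.d.\ arrivals, scrambled messages and error-free acknowledgments, in the limit of
long codewords. Section II explains where each convention enters \cite{PMOE}. The only substantial
result quoted in the main proof is the ordinary MAC coding theorem, which \cite{PMOE} also uses.

The ingredients are classical, and our contribution is to show that they suffice. Dummy packets come
from the dominant systems used for ALOHA (cf.\ Rao and Ephremides \cite{RE}). The reflected walk and
its monotonicity go back to Lindley \cite{Lindley} and Loynes \cite{Loynes}. Squaring its recursion
is Kingman's method \cite{Kingman}, which we apply at a finite time so that no stationary law has to
be constructed.

Section II sets up the channel, the queues and the policies. Section III contains the whole proof of
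the theorem. Section IV extends it to unaligned codewords and to fading, and Section V concludes.

\section{System Model}
There are $M$ users and one receiver, which observes
\begin{equation}\label{channel}
    Y(t) = \sum_{i=1}^M \sqrt{h_i}\, X_i(t) + Z(t)
\end{equation}
in slot $t=0,1,\ldots$. User $i$ has gain $h_i>0$ and power $P_i>0$, and the $Z(t)$ are independent
centered Gaussian variables of variance $N_0$. Logarithms are to base two. For $S \subseteq
\{1,\ldots,M\}$, write $R(S)=\sum_{i\in S}R_i$ and
\begin{equation}\label{cS}
    c(S) = \frac12 \log\Big(1+\frac{1}{N_0}\sum_{i\in S} h_iP_i\Big).
\end{equation}
The capacity region is
\begin{equation}\label{Cg}
    C = \big\{\bs R\in\R_+^M : R(S)\le c(S) \textrm{ for all } S\big\}.
\end{equation}

A \emph{code} of length $n$ consists of a decoder and, for each user $i$, of $2^{b_i}$ codewords in
$\R^n$ with energy at most $nP_i$. The \emph{coding theorem} (\cite[Sec.~15.3]{cover},
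\cite[Ch.~4]{EGK}) states the following. If $\bs R$ has positive entries and $R(S)<c(S)$ for all
nonempty $S$, then there are codes with $n\to\infty$ and $b_i=\lceil nR_i\rceil$ whose error
probability, for independent uniform messages, tends to zero.

In slot $t$, user $i$ receives $A_i(t)\ge 0$ bits, with $\E[A_i(t)]=\lambda_i$. The vectors $\bs
A(t)$ are independent of the noise. They are i.i.d.\ over time, which is the setting of the moment
computation in \cite{PMOE}. Different users may have dependent arrivals. The backlog at the start of
slot $t$ is $Q_i(t)$, and $Q_i(0)$ is a constant.

\begin{definition}\label{policy}
[Policy] Transmission takes place in disjoint frames. At the start of a frame, the scheduler chooses
a code in any way that depends on the past, and the frame has the length of that code. User $i$
forms a $b_i$-bit message from queued bits and filler. It scrambles the message by adding, modulo
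two, a fresh uniform key shared with the receiver, and sends the resulting codeword. At the end of
the frame, an error-free acknowledgment reports whether this message was decoded correctly. If so,
the queued bits in it depart. Otherwise they stay in the queue.
\end{definition}

Scrambling makes the transmitted messages independent and uniform given the past, even when data is
sent again. It thus produces the Bernoulli successes that are postulated in \cite[Eq.~(7)]{PMOE}.

\begin{definition}\label{region}
[Stability Region] Let $\Lambda_N$ be the closure of the set of $\bs\lambda$ for which some policy,
with frames of length at least $N$, achieves $\limsup_{t\to\infty}\E[Q_i(t)]<\infty$ for all $i$.
The stability region is $\Lambda=\bigcap_{N\ge1}\Lambda_N$.
\end{definition}

The limit in $N$ is needed because a free acknowledgment carries information, as Williamson \emph{et
al.} \cite{WCW} point out. A receiver that merely guesses a one-bit message in each frame of length
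$N$ obtains $1/(2N)$ acknowledged bits per slot, which exceeds the capacity of a weak channel. The
same limit is implicit in \cite[Eq.~(11)]{PMOE}, where Fano's inequality appears without its
additive term of order $1/n$.

\section{Equality of the Stability Region and the Capacity Region}\label{main_sec}
We begin with a finite-time form of Kingman's bound.

\begin{lemma}\label{walk}
Let $\xi_0,\xi_1,\ldots$ be i.i.d.\ with mean $-\delta<0$ and finite second moment, and let $q$ be a
constant. If nonnegative random variables $V_k$ satisfy $V_0\le q$ and
$V_{k+1}\le\max\{V_k+\xi_k,\,q\}$, then
$$\E[V_k]\le q+\frac{\E[\xi_0^2]}{2\delta}\qquad\textrm{for all } k.$$
\end{lemma}
\begin{IEEEproof}
Let $W_k=\max_{0\le j\le k}(\xi_j+\cdots+\xi_{k-1})$, where the sum for $j=k$ is zero. Then $W_0=0$
and $W_{k+1}=(W_k+\xi_k)^+$, so $V_k\le q+W_k$ by induction. Deleting the term $j=0$ from the
maximum that defines $W_{k+1}$ leaves a variable with the law of $W_k$. Since $W_k$ is nonnegative,
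square integrable and independent of $\xi_k$,
\begin{align}\label{key}
\E[W_k^2]\le\E[W_{k+1}^2]&\le\E[(W_k+\xi_k)^2]\nonumber\\
&=\E[W_k^2]-2\delta\,\E[W_k]+\E[\xi_k^2].
\end{align}
Cancelling $\E[W_k^2]$ gives the claim.
\end{IEEEproof}

\begin{theorem}\label{main}
(cf.\ \cite[Theorem 1]{PMOE}) For the $M$-user Gaussian MAC with i.i.d.\ arrivals satisfying
$\E[A_i^2(t)]<\infty$, the stability region of Definition \ref{region} equals the capacity region:
$\Lambda=C$.
\end{theorem}
\begin{IEEEproof}
\emph{Achievability.} Fix $N$, and suppose $\lambda(S)<c(S)$ for all nonempty $S$. Such vectors are
dense in $C$, so it is enough to stabilize them. Choose rates $R_i>\lambda_i$ obeying the same strict
inequalities. By the coding theorem, there is a code of length $n\ge N$ with
$$\delta_i := p_ib_i-n\lambda_i>0\qquad\textrm{for all } i,$$
where $p_i$ is the probability of decoding user $i$ correctly. Use this code in consecutive frames.
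User $i$ sends $b_i$ queued bits if it has that many, and a dummy message otherwise.

Fix $i$. Let $a_k$ be its arrivals during frame $k$. Let $D_k=b_i$ if its message in that frame,
real or dummy, is decoded correctly, and $D_k=0$ otherwise. Then $D_k$ is a function of the noise
and the scrambled messages of frame $k$. These are i.i.d.\ over frames and independent of the
arrivals. Hence the variables $\xi_k=a_k-D_{k+1}$ are i.i.d., with mean $-\delta_i$ and finite
second moment.

Let $V_k$ be the part of the backlog at the start of frame $k$ that is still queued at its end.
Frame $k+1$ starts with backlog $V_k+a_k$. Either this is less than $b_i$, or exactly $D_{k+1}$ bits
depart. Thus
\begin{equation}\label{recursion}
V_{k+1}\le\max\{V_k+\xi_k,\,b_i\},
\end{equation}
and Lemma \ref{walk} applies with $q=Q_i(0)+b_i$. During frame $k+1$ the backlog is at most
$V_k+a_k+a_{k+1}$, so
\begin{equation}\label{bound}
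\sup_t\E[Q_i(t)]\le Q_i(0)+b_i+2n\lambda_i+\frac{\E[\xi_0^2]}{2\delta_i}.
\end{equation}
Therefore $C\subseteq\Lambda_N$ for every $N$.

\emph{Converse.} Take any policy with frames of length at least $N$, and fix $S$. Condition on the
past at the start of a frame, which fixes its code and hence $n$, $b_i$ and $p_i$. Let $U_i$ be the
scrambled messages and $\bs Y$ the output of the frame. Fano's inequality bounds the entropy of
$U_i$ given $\bs Y$ by $1+(1-p_i)b_i$. As the $U_i$ are independent and uniform, we obtain the usual
chain
\begin{align}\label{fano}
\sum_{i\in S}(p_ib_i-1)&\le I(U_S;\bs Y)\nonumber\\
&\le I(U_S;\bs Y\mid U_{S^c})\le n\,c(S).
\end{align}
For the last step, subtract the inputs of the users outside $S$. The coordinates of what remains
have average variance at most $N_0+\sum_{i\in S}h_iP_i$, so its differential entropy exceeds that of
the noise by at most $n\,c(S)$.

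By (\ref{fano}), the frame removes on average at most $n(c(S)+M/N)$ bits from the queues in $S$.
Whether a frame ends by time $t$ is known when it starts, so we may sum this conditional bound over
all such frames. Their lengths total at most $t$, and hence
$$\sum_{i\in S}\E[Q_i(t)]\ge t\Big(\lambda(S)-c(S)-\frac MN\Big).$$
It follows that $\lambda(S)\le c(S)+M/N$ throughout $\Lambda_N$. Letting $N\to\infty$ gives
$\Lambda\subseteq C$.
\end{IEEEproof}

The stabilizing policy depends on the arrival law only through $\bs\lambda$. It needs no exchange of
queue lengths if one bit of each message flags the dummies, which only replaces $b_i$ by $b_i-1$ in
the queue dynamics.

The converse in \cite{PMOE} treats codes for which Fano's inequality holds with no additive term,
that is, $\sum_{i\in S}p_ib_i\le n\,c(S)$ for all $S$. If only these codes are admitted, the proof
above gives equality of the regions with no limit in $N$. Indeed, the term $M/N$ disappears, and our
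stabilizing code is of this kind for large $n$.

Note also that (\ref{bound}) controls $\E[Q_i(t)]$ at each time, as the definition of stability
asks. The drift lemma used in \cite{PMOE} controls its time average. The distinction matters, since
negative drift and bounded second moments of the increments do not by themselves bound the mean at
each time \cite{PR}. If the arrivals only have mean $\lambda_i$ and uniformly bounded second moments
conditionally on the past, then the last two steps of (\ref{key}) remain valid, and summing them
over $k$ gives the time-average bound.

\section{Unaligned Codewords and Fading}\label{ext_sec}
The scheme of \cite{PMOE} lets codewords start at different times, and that paper also remarks on
fading. This section covers both. It is not needed for Theorem \ref{main}.

Replace the gains in (\ref{channel}) by a stationary process $\bs H(t)$, independent of the
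arrivals, data, keys and noise, with $0<\E[\log(1+H_i(t))]<\infty$. Constant gains are a special
case. Let $c_a(S)$ be the expectation of (\ref{cS}) with $H_i(t)$ in place of $h_i$, and let $C_a$
be the region (\ref{Cg}) defined by $c_a$.

In an \emph{unaligned policy}, each user has its own frames, of length at least $N$, and is silent
between them. The length, codebook and number of data bits of a frame are chosen at its start, and
its message is decoded at its end. These decisions may be randomized, and may use the gains, the
numbers of arrivals, and all outputs and acknowledgments so far. Scrambling and acknowledgments are
as in Definition \ref{policy}. There is no power control: given the whole gain process, the mean of
$X_i^2(t)$ is at most a deterministic number $P_i(t)$, where
$\limsup_t\frac1t\sum_{\tau<t}P_i(\tau)\le P_i$. For constant gains this is just the average power
constraint. Let $\Lambda_a$ be the region of Definition \ref{region} for these policies.

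\begin{theorem}\label{ext}
For i.i.d.\ arrivals with finite second moments, $\Lambda_a\subseteq C_a$. Equality holds if the
gains are constant, i.i.d., or an irreducible finite-state Markov chain.
\end{theorem}
\begin{IEEEproof}
\emph{Achievability.} For the gain processes listed, the coding theorem of Section II holds with
$c_a$ in place of $c$ when the decoder knows the gains \cite{SW,TH}. Use the policy of Section
\ref{main_sec}. It meets the power condition because the scrambled messages are independent of the
gains. For constant or i.i.d.\ gains, its analysis is unchanged.

For a Markov chain, let $\pi_{\min}$ be the least stationary probability and $\epsilon$ the error
probability of the code. Given the past and the arrivals, the chance of failure in a frame depends
only on the preceding state, and so is at most $\epsilon/\pi_{\min}$. By disregarding each success
with a suitable conditional probability, we obtain smaller variables $D_k$ that are i.i.d.,
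independent of the arrivals, and equal to $b_i$ with probability $1-\epsilon/\pi_{\min}$. Inequality
(\ref{recursion}) remains true for them. Since $\epsilon\to0$, the proof goes through.

\emph{Converse.} Each scrambled message is uniform given the past. We may therefore assume that user
$i$ reads its scrambled messages in turn from an infinite string $U_i$ of independent fair bits. Fix
$S$. Let $G_\tau$ consist of the outputs and acknowledgments before slot $\tau$, together with all
gains, all numbers of arrivals, the policy's random seed, and $U_{S^c}$. Then $G_0$ is independent
of $U_S$.

Let $L$ be the total size of the messages from $S$ that are decoded correctly before time $t$. Given
$G_t$, the positions and values of $L$ bits of $U_S$ are known. The posterior law of $U_S$ is thus
carried by a set of prior probability $2^{-L}$, and its relative entropy with respect to the prior
is at least $L$. There are at most $Mt/N$ acknowledgments, each a single bit whose timing is known
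in advance. The chain rule gives
\begin{equation}\label{chain}
\E[L]\le I(U_S;G_t)\le\frac{Mt}{N}+\sum_{\tau<t}I\big(U_S;Y(\tau)\mid G_\tau\big).
\end{equation}

Let $m_i(\tau)$ be the average of the symbols that the current codebook of user $i$ assigns to slot
$\tau$, or zero if the user is silent. Put $\tilde X_i(\tau)=X_i(\tau)-m_i(\tau)$. Given the gains,
$\tilde X_i(\tau)$ has second moment at most $P_i(\tau)$. These variables are also conditionally
orthogonal for distinct users. To see this, take the user whose frame started later (either one in
a tie). Its message is uniform given both codebooks and the other message, so its centered symbol
has conditional mean zero.

Now $G_\tau$ determines the $m_i(\tau)$ and the inputs outside $S$. Removing their contributions
from $Y(\tau)$ leaves $\sum_{i\in S}\sqrt{H_i(\tau)}\tilde X_i(\tau)+Z(\tau)$, of which only the
noise is unknown given $G_\tau$ and $U_S$. The Gaussian entropy bound shows that the term of
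(\ref{chain}) indexed by $\tau$ is at most
$$\E\bigg[\frac12\log\Big(1+\frac1{N_0}\sum_{i\in S}H_i(\tau)P_i(\tau)\Big)\bigg].$$
By stationarity and concavity, these terms sum to at most $t\,c_a(S)+o(t)$. At most $L$ bits leave
the queues in $S$, so stability forces $\lambda(S)\le c_a(S)+M/N$. Taking closures and letting
$N\to\infty$ completes the proof.
\end{IEEEproof}

\section{Conclusion}
We gave a short proof that the stability and capacity regions of the Gaussian MAC agree, for
i.i.d.\ arrivals with finite second moments and in the limit of long codewords. Dummy messages
reduce the system to single queues, and inequality (\ref{key}) then does the work of both the
two-case drift computation and the Lyapunov lemma. It also gives an explicit bound on the mean
backlog at every time. The equality persists for unaligned codewords, and for i.i.d.\ or irreducible
finite-state Markov fading without power control.

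\end{document}
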